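# A Short Convergence Proof for the Modified Barrier-Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Goldfarb, Polyak, Scheinberg and Yuzefovich for the modified barrier-augmented Lagrangian (MBAL) method. Assume linear independence of the active gradients, second-order sufficiency and strict complementarity. Let the parameter $k$ be large and the multiplier error be at most a small multiple of $k$. Then the MBAL function has a unique minimizer in a fixed ball, and one step reduces the error by a factor $C/k$. The proof consists of one contraction and one lower bound, which comes from $\ln t\le 2(\sqrt t-1)$. It gives $C$ explicitly and dispenses with the original hypothesis that the multipliers are bounded. We also show that the minimizer is global when the level sets are bounded and the problem has a unique global solution.

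## 1. Introduction

In this paper we give a new proof of the main theorem on the MBAL method of Goldfarb, Polyak, Scheinberg and Yuzefovich [8]. The method handles inequalities by the modified barrier of Polyak [14] and equalities by the augmented Lagrangian of Hestenes [11] and Powell [15]. Theorem 5.1 of [8] says that a step of the method is well defined and reduces the multiplier error by a factor inversely proportional to the barrier-penalty parameter $k$.

The proof in [8] follows the pattern of Bertsekas [1] and Polyak [14]. It eliminates the inactive multipliers and applies an implicit function theorem, uniformly in $k$, to a family of systems with denominators $kf_i(x)+1$. It then estimates the implicit function and, separately, the inactive multipliers. Finally it analyzes the Hessian of the MBAL function, using the boundedness of the multipliers. Griva and Polyak [9] consider a generalization of the method, and local analyses of related methods are given in [2], [4] and [13]. For the quadratic augmented Lagrangian, Fernández and Solodov [5] obtain convergence under weaker assumptions by using stability theory for perturbed Karush-Kuhn-Tucker (KKT) systems together with uniform quadratic growth; see also [10] and [12].

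Our contribution is a proof that replaces the steps of [8] by two observations. First, once the denominators are cleared, the equations of an MBAL step differ from one fixed KKT system by an affine term of slope $1/k$. A single contraction then gives existence and all the estimates, for active and inactive constraints together. Second, the increment of the MBAL function has a lower bound in which the old multipliers do not appear. This bound gives minimality and uniqueness on a fixed ball, as well as strong convexity near the minimizer. The Hessian of the MBAL function is never computed, and no bound on the multipliers is needed.

Several ingredients are borrowed. The cleared equations are shifted complementarity conditions of the kind used by Gill, Kungurtsev and Robinson [7]. The nonsingularity of the KKT Jacobian goes back to Fiacco and McCormick [6], and the convexification of the Lagrangian is the lemma of Finsler and Debreu [3]. Both take a few lines and are proved below. The contraction is the one in the usual proof of the inverse function theorem. The logarithmic inequality is the one that compares Kullback-Leibler divergence with Hellinger distance. The global result adapts the standard limit argument for penalty methods [1, 6]. Beyond calculus and linear algebra, we quote only the contraction principle.

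The paper proceeds as follows. Section 2 lists the assumptions, and Section 3 recalls the MBAL function and method. The theorems are stated and discussed in Section 4 and proved in Section 5.

## 2. Problem statement and assumptions

Let $f_0:\mathbf R^n\to\mathbf R$, $f=(f_1,\dots,f_p):\mathbf R^n\to\mathbf R^p$ and $g:\mathbf R^n\to\mathbf R^q$ be of class $C^2$. The problem is

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f(x)\ge0,\quad g(x)=0. \tag{1}$$

For $w=(u,v)\in\mathbf R^p\times\mathbf R^q$, its Lagrangian is $L(x,w)=f_0(x)-u^Tf(x)-v^Tg(x)$.

Let $x^*$ be a local minimizer, with $f_i(x^*)=0$ for $i\le r$ and $f_i(x^*)>0$ for $i>r$. Collect the active constraints in $c=(f_1,\dots,f_r,g)$, and let $A=\nabla c(x^*)$ be their Jacobian. We make the same assumptions as [8].

- **C1.** The rows of $A$ are linearly independent, and $\nabla_xL(x^*,w^*)=0$ for the multiplier vector $w^*=(u^*,v^*)$.
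- **C2.** The matrix $H=\nabla^2_{xx}L(x^*,w^*)$ satisfies $y^THy>0$ whenever $Ay=0$ and $y\ne0$.
- **C3.** $u_i^*>0$ for $i\le r$, and $u_i^*=0$ for $i>r$.

We write $\|\cdot\|$ for the $l_\infty$-norm and the matrix norm it induces, and $|\cdot|$ for the Euclidean norm. For $z=(x,\lambda,\mu)\in\mathbf R^{n+p+q}$, define the KKT map

$$K(z)=\big(\nabla_xL(x,\lambda,\mu),\ \lambda_1f_1(x),\dots,\lambda_pf_p(x),\ g(x)\big).$$

It is of class $C^1$ and vanishes at $z^*=(x^*,u^*,v^*)$. Its Jacobian there is denoted by $J$.

## 3. The MBAL function and method

For $k>0$ put $s_i(x)=f_i(x)+1/k$ and $X_k=\{x: s_i(x)>0,\ i=1,\dots,p\}$. The MBAL function is

$$F(x,w,k)=f_0(x)-\frac1k\sum_{i=1}^pu_i\ln\big(ks_i(x)\big)-v^Tg(x)+\frac k2|g(x)|^2$$

on $X_k$, where the logarithms are defined, and $F=+\infty$ elsewhere.

A step of the MBAL method finds a minimizer $\hat x$ of $F(\cdot,w,k)$ and replaces $w$ by $\hat w=(\hat u,\hat v)$, where

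$$\hat u_i=\frac{u_i}{ks_i(\hat x)},\qquad \hat v=v-kg(\hat x). \tag{2}$$

## 4. Convergence results

As in [8], the pair $(w,k)$ ranges over the set

$$D(\delta,k_0)=\{(w,k):\ k\ge k_0,\ \ \|w-w^*\|\le\delta k,\ \ u\ge0,\ \ u_i>0\text{ for }i\le r\}.$$

**Theorem 4.1.** *Assume* C1–C3. *Then $J$ is nonsingular, and there are constants $k_0,\delta,\sigma>0$ and an open ball $B$ centered at $x^*$ such that every $(w,k)\in D(\delta,k_0)$ admits a point $\hat x\in B\cap X_k$ with the following properties.*

(i) *For all $x\in B$,*

$$F(x,w,k)\ge F(\hat x,w,k)+\sigma|x-\hat x|^2. \tag{3}$$

*In particular, $\hat x$ is the only minimizer of $F(\cdot,w,k)$ on $B$, $\nabla_xF(\hat x,w,k)=0$, and $F(\cdot,w,k)$ is strongly convex near $\hat x$.*

(ii) *With $\hat w$ given by* (2) *and $C=2\|J^{-1}\|$,*

$$\max\{\|\hat x-x^*\|,\ \|\hat w-w^*\|\}\le\frac Ck\,\|w-w^*\|. \tag{4}$$

This contains Theorem 5.1 of [8], without its requirement that $\|w\|$ be bounded. For global minimality we add the level set assumption of [8].

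- **A1.** For some $\kappa>0$, the set $\{x:F(x,w,\kappa)\le\alpha\}$ is bounded for every $w\in\mathbf R^p_+\times\mathbf R^q$ and $\alpha\in\mathbf R$.

**Theorem 4.2.** *Assume* C1–C3 *and* A1, *and let $x^*$ be the only global solution of* (1). *Then $k_0$ and $\delta$ in Theorem* 4.1 *can be chosen so that $\hat x$ is the only minimizer of $F(\cdot,w,k)$ on $\mathbf R^n$, for every $(w,k)\in D(\delta,k_0)$.*

This corresponds to Theorem 5.2 of [8]. Uniqueness of $x^*$ is not in the statement of that theorem, although it is assumed in the discussion that follows it. It cannot be omitted. Take $n=q=1$, $p=0$, $f_0(x)=(x-1)^2(x+1)$ and $g(x)=x^2-1$. Both feasible points $\pm1$ are optimal, A1 holds, and C1–C3 hold at $x^*=1$ with $w^*=0$. For $w=0$, estimate (4) gives $\hat x=1$. But for every $k$ we have $F(-1,0,k)=F(1,0,k)$ and $\nabla_xF(-1,0,k)=4$, so $\hat x$ is not a global minimizer.

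The rates of convergence follow by induction. Start with any $u^0>0$ and $v^0$, use parameters

$$k^m\ge\max\{k_0,\ 2C,\ \|w^0-w^*\|/\delta\},\qquad m=0,1,\dots,$$

and minimize over $B$, or over $\mathbf R^n$ when Theorem 4.2 applies. By (2) and (4), every $(w^m,k^m)$ lies in $D(\delta,k_0)$. Hence $(x^m,w^m)\to(x^*,w^*)$ Q-linearly, and Q-superlinearly if $k^m\to\infty$.

## 5. Proof of Theorems 4.1 and 4.2

We first describe the idea. Clear the denominators in (2) and adjoin the equation $\nabla_xL(\hat x,\hat w)=0$. The result says that $z=(x,\lambda,\mu)=(\hat x,\hat u,\hat v)$ solves

$$K(z)+k^{-1}(0,\ \lambda-u,\ \mu-v)=0. \tag{5}$$

We solve (5) near $z^*$, and then show that $F$ lies above a strongly convex function that touches it at $\hat x$.

**Proof of Theorem 4.1.**

*Step 1: the point $\hat x$ and the estimate.* Suppose $J(y,\alpha,\beta)=0$. The last $p+q$ equations are

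$$u_i^*\nabla f_i(x^*)^Ty+f_i(x^*)\alpha_i=0,\qquad \nabla g(x^*)y=0.$$

By C3, they give $Ay=0$ and $\alpha_i=0$ for $i>r$. The first $n$ equations then read $Hy=A^T(\alpha_1,\dots,\alpha_r,\beta)$. Hence $y^THy=0$, so $y=0$ by C2, and $(\alpha,\beta)=0$ by C1. Thus $J$ is nonsingular.

For $\eta>0$ set

$$k_0=1/\eta,\qquad \delta=\eta/C,\qquad N=\{z:\|z-z^*\|\le\eta\},\qquad B=\{x:\|x-x^*\|<2\eta\}.$$

Below, "for small $\eta$" refers to a threshold that does not depend on $(w,k)$.

Given $(w,k)\in D(\delta,k_0)$, the solutions of (5) are the fixed points of

$$T(z)=z-J^{-1}\big[K(z)+k^{-1}(0,\ \lambda-u,\ \mu-v)\big].$$

For small $\eta$ and all $z\in N$,

$$\|\nabla T(z)\|\le\|J^{-1}\|\,\big(\|J-\nabla K(z)\|+\eta\big)\le\tfrac12 .$$

Since $T(z^*)-z^*=k^{-1}J^{-1}(0,w-w^*)$, it follows that

$$\|T(z)-z^*\|\le\frac12\|z-z^*\|+\frac C{2k}\|w-w^*\|\le\eta,\qquad z\in N. \tag{6}$$

So $T$ is a contraction of the closed ball $N$ into itself, and it has exactly one fixed point $\hat z=(\hat x,\hat u,\hat v)$ there. Putting $z=\hat z$ in (6) gives (4).

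With $\hat s_i=s_i(\hat x)$, equation (5) reads

$$\nabla_xL(\hat x,\hat w)=0,\qquad \hat u_i\hat s_i=u_i/k,\qquad \hat v=v-kg(\hat x). \tag{7}$$

For small $\eta$ we have $\hat u_i>0$ for $i\le r$ and $f_i(\hat x)>0$ for $i>r$. As $u_i>0$ for $i\le r$, every $\hat s_i$ is positive. Therefore $\hat x\in X_k$, the vector $\hat w$ is the update (2), and $\hat u\ge0$.

*Step 2: a lower bound.* Abbreviate $F(x)=F(x,w,k)$. For $x\in X_k$ write $s_i=s_i(x)$ and $d=g(x)-g(\hat x)$. Eliminating $u$ and $v$ by (7), we obtain

$$F(x)-F(\hat x)=f_0(x)-f_0(\hat x)-\sum_{i=1}^p\hat u_i\hat s_i\ln\frac{s_i}{\hat s_i}-\hat v^Td+\frac k2|d|^2. \tag{8}$$

The inequality $\ln t=2\ln\sqrt t\le2(\sqrt t-1)$ gives

$$\hat s_i\ln\frac{s_i}{\hat s_i}\le2\sqrt{s_i\hat s_i}-2\hat s_i=(s_i-\hat s_i)-\big(\sqrt{s_i}-\sqrt{\hat s_i}\big)^2.$$

Since $s_i-\hat s_i=f_i(x)-f_i(\hat x)$, we conclude that

$$F(x)-F(\hat x)\ge L(x,\hat w)-L(\hat x,\hat w)+\sum_{i=1}^p\hat u_i\big(\sqrt{s_i}-\sqrt{\hat s_i}\big)^2+\frac k2|d|^2. \tag{9}$$

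*Step 3: minimality.* There is a $\rho>0$ for which $H+2\rho A^TA$ is positive definite. Otherwise there would be unit vectors $y_m$ with $y_m^THy_m+2m|Ay_m|^2\le0$ for $m=1,2,\dots$, and any limit point of them would violate C2. Fix such a $\rho$, let $4\sigma$ be the least eigenvalue of $H+2\rho A^TA$, and put

$$M(x)=L(x,\hat w)+\rho\,|c(x)-c(\hat x)|^2.$$

The Hessian $\nabla^2M(x)$ is a continuous function of $(x,\hat x,\hat w)$ alone, and it equals $H+2\rho A^TA$ at $(x^*,x^*,w^*)$. So $\nabla^2M\succeq2\sigma I$ on $B$ for small $\eta$. Also $\nabla M(\hat x)=0$ by (7).

Let $x\in B\cap X_k$ and $i\le r$. Then $s_i$ and $\hat s_i$ are $O(\eta)$, whereas $\hat u_i\ge u_i^*-\eta$. For small $\eta$ we therefore have $\hat u_i\ge\rho(\sqrt{s_i}+\sqrt{\hat s_i})^2$, which implies

$$\hat u_i\big(\sqrt{s_i}-\sqrt{\hat s_i}\big)^2\ge\rho\,\big(f_i(x)-f_i(\hat x)\big)^2.$$

The terms of (9) with $i>r$ are nonnegative, and $k/2\ge\rho$ for small $\eta$. Hence

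$$F(x)-F(\hat x)\ge M(x)-M(\hat x)\ge\sigma|x-\hat x|^2.$$

This proves (3), which is trivial outside $X_k$. Since $F$ is $C^2$ near $\hat x$, (3) forces $\nabla F(\hat x)=0$ and $\nabla^2F(\hat x)\succeq2\sigma I$. By continuity, $F$ is strongly convex near $\hat x$. □

**Remark.** After a further reduction of $\eta$, the point $\hat x$ is even the only stationary point of $F$ in $B\cap X_k$. To see this, keep $N$ fixed and let $\eta\to0$ in the definitions of $B$, $\delta$ and $k_0$. Let $x\in B\cap X_k$ be stationary, and let $(\lambda,\mu)$ be the update (2) computed at $x$. Then $\nabla_xL(x,\lambda,\mu)=\nabla F(x)=0$, and $\lambda_i=u_i/(ks_i(x))=O(\eta)$ for $i>r$. By C1, $(\lambda,\mu)\to w^*$ uniformly. So for small $\eta$ the point $(x,\lambda,\mu)$ is a fixed point of $T$ in $N$, and must equal $\hat z$.

**Proof of Theorem 4.2.** Fix $B$, $\delta$ and $k_0$ as in Theorem 4.1, and suppose that the conclusion fails however much $\delta$ is decreased and $k_0$ increased. Then there is a sequence of pairs $(w,k)\in D(\delta,k_0)$ and points $x\ne\hat x$, whose index we suppress, such that

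$$k\to\infty,\qquad \|w-w^*\|/k\to0,\qquad F(x,w,k)\le F(\hat x,w,k).$$

By (3), $x\in X_k\setminus B$, and by (4), $(\hat x,\hat w)\to(x^*,w^*)$.

Put $a_i=u_i/k=\hat u_i\hat s_i$, so that $a_i\to0$. We also have $a_i\ln(\kappa\hat s_i)\to0$. Indeed, for $i\le r$ we have $\hat s_i\to0$ with $\hat u_i$ bounded, and for $i>r$ we have $\hat s_i\to f_i(x^*)>0$.

We may assume that $k\ge4\kappa$ and $0\le a_i\le1$. The numbers $\ell_i=\ln(\kappa f_i(x)+1)$ then satisfy $\ell_i>-1$ and $\ell_i\ge\ln(\kappa s_i)$. Using $\hat v^Td\le|\hat v|^2/k+k|d|^2/4$ in (8), we get

$$f_0(x)-\sum_{i=1}^pa_i\ell_i+\frac k4|d|^2\ \le\ f_0(\hat x)-\sum_{i=1}^pa_i\ln(\kappa\hat s_i)+\frac{|\hat v|^2}k\ \longrightarrow\ f_0(x^*). \tag{10}$$

Let $\bar w=(\bar u,0)$ with every $\bar u_i=\kappa$. Since $(1-a_i)\ell_i\ge-1$ and $\frac12|g(x)|^2\le|d|^2+|g(\hat x)|^2$, the value

$$F(x,\bar w,\kappa)=f_0(x)-\sum_{i=1}^p\ell_i+\frac\kappa2|g(x)|^2$$

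exceeds the left side of (10) by at most $p+\kappa|g(\hat x)|^2$. It is therefore bounded above. By A1, a subsequence of the points $x$ converges to some $\bar x$, and $\bar x\notin B$ because $B$ is open.

Along this subsequence the $\ell_i$ are bounded, so (10) yields $d\to0$ and $f_0(\bar x)\le f_0(x^*)$. Thus $g(\bar x)=0$, and $f(\bar x)\ge0$ because $f_i(x)>-1/k$. So $\bar x$ is a global solution of (1) other than $x^*$, a contradiction. □

## References

1. D.P. Bertsekas, Constrained Optimization and Lagrange Multiplier Methods, Academic Press: New York, 1982.
2. A.R. Conn, N.I.M. Gould, and Ph.L. Toint, "A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds," Mathematics of Computation, vol. 66, pp. 261–288, 1997.
3. G. Debreu, "Definite and semidefinite quadratic forms," Econometrica, vol. 20, pp. 295–300, 1952.
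4. J.-P. Dussault, "Augmented non-quadratic penalty algorithms," Mathematical Programming, vol. 99, pp. 467–486, 2004.
5. D. Fernández and M.V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," SIAM J. on Optimization, vol. 22, pp. 384–407, 2012.
6. A.V. Fiacco and G.P. McCormick, Nonlinear Programming: Sequential Unconstrained Minimization Techniques, John Wiley & Sons: New York, 1968.
7. P.E. Gill, V. Kungurtsev, and D.P. Robinson, "A shifted primal-dual penalty-barrier method for nonlinear optimization," SIAM J. on Optimization, vol. 30, pp. 1067–1093, 2020.
8. D. Goldfarb, R. Polyak, K. Scheinberg, and I. Yuzefovich, "A modified barrier-augmented Lagrangian method for constrained minimization," Computational Optimization and Applications, vol. 14, pp. 55–74, 1999.
9. I. Griva and R.A. Polyak, "1.5-Q-superlinear convergence of an exterior-point method for constrained optimization," Journal of Global Optimization, vol. 40, pp. 679–695, 2008.
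10. N.T.V. Hang and E. Sarabi, "Convergence of augmented Lagrangian methods for composite optimization problems," arXiv:2307.15627, 2023.
11. M.R. Hestenes, "Multiplier and gradient methods," Journal of Optimization Theory and Applications, vol. 4, pp. 303–320, 1969.
12. C. Kanzow and D. Steck, "On error bounds and multiplier methods for variational problems in Banach spaces," arXiv:1807.04034, 2018.
13. D. Noll and J.-B. Thevenet, "Augmented Lagrangian methods with smooth penalty functions," manuscript, Université Paul Sabatier, Toulouse.
14. R. Polyak, "Modified barrier functions (theory and methods)," Mathematical Programming, vol. 54, pp. 177–222, 1992.
15. M.J.D. Powell, "A method for nonlinear constraints in minimization problems," in Optimization, R. Fletcher (Ed.), Academic Press: London, 1969, pp. 283–298.
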